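# Abelian Sylow Subgroups Decide When Invariant Sum-Product Networks Can Be Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sum-Product Layer of Kicki, Ozay and Skrzypczyński makes a network invariant to any permutation group $G\le S_n$, at a cost proportional to $|G|$. We determine when a deeper arrangement of sums and products can remove this cost without becoming invariant to a larger group. For classes of groups closed under subgroups and direct products, there is a dichotomy. If all Sylow subgroups are abelian, polynomial size suffices for exact invariance and for universality on inputs with distinct rows. Otherwise, the class contains groups $G<H$ with bounded orbits such that every $G$-invariant tree-structured network of size $2^{o(n)}$ is also $H$-invariant. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same boundary holds for arbitrary arithmetic circuits of degree $O(n)$. In algebraic terms, we construct polynomial-size Galois resolvent invariants on one side of the boundary, and show that all low-degree ones can be NP-hard on the other.

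## 1. Introduction

A model that uses the symmetry of its data should have that symmetry and no more. With too little invariance it wastes samples. With too much, it confuses inputs that have different labels.

Kicki et al. (2020) proposed an architecture for an arbitrary $G\le S_n$. Its latent channels have the form

$$\Sigma\Pi(x)=\sum_{g\in G}\prod_{j=1}^n\phi_j(x_{g(j)}),\tag{1}$$

and they are passed to a multi-layer perceptron (MLP). Their goal was a universal network that remains tractable for big groups. They noted two difficulties. The sum has $|G|$ terms, and special weights make it invariant to a larger group $H$. They conjectured that random weights avoid the second problem.

The two difficulties are linked. Suppose the input consists of $m$ polygons, and $G$ is a group of simultaneous rotations and reflections of their vertex labels. Such a group can have exponential order. For triangles, we show that a polynomial-size network always has exactly the symmetry $G$. For quadrangles, there are groups for which every subexponential network acquires an unwanted symmetry, whatever its weights.

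The aim of this paper is to find the boundary between these cases. It is organized as follows:

1. Section 2 reviews related work.
2. Section 3.1 defines deep sum-product networks and states the dichotomy.
3. Section 3.2 constructs groups for which $G$-invariance forces $H$-invariance.
4. Section 3.3 constructs polynomial-size universal networks for all groups with abelian Sylow subgroups.
5. Section 3.4 proves hardness for general arithmetic circuits.
6. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2. Related Work

Maron et al. (2019) proved universality of invariant tensor networks, and showed that the alternating group needs tensors of linear order. Dym and Gortler (2025) showed that about twice the input dimension in generic invariants suffices to separate orbits. This controls the number of channels but not the cost of one channel. Blum-Smith et al. (2024) used Galois theory to obtain cheap, generically separating features for symmetric matrices and point clouds. Goel et al. (2026) obtain subgroup symmetry through symmetry-breaking inputs, and Hume et al. (2026) study unintended symmetries of architectures.

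A polynomial whose symmetry group is exactly $G$ is the starting point of the resolvent method for computing Galois groups. Fieker and Klüners (2014) emphasize that the generic orbit sum is very expensive, and give cheaper constructions in many cases. We follow that literature in working along chains of maximal subgroups. Garg et al. (2020) proved that generators of invariant rings can be hard to compute, and asked about separating sets. Dawar and Wilsenach (2020) proved lower bounds for circuits whose wiring is symmetric. Our lower bounds assume only that the output is invariant, and they apply to every low-degree invariant that distinguishes $G$ from $H$. To our knowledge, no such bound was known for general circuits and permutation groups.

The networks we study are tree-structured sum-product networks (Poon and Domingos, 2011) with signed weights, also called hierarchical tensor networks (Cohen et al., 2016). Our hard groups are modeled on the stabilizers of CSS states (Calderbank and Shor, 1996; Steane, 1996). The principle that projective symmetry forces entanglement is familiar in physics (Pollmann et al., 2010). Abelian Sylow subgroups also mark a known boundary in the theory of group varieties (Ol'shanskii, 1969).

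## 3. $G$-invariant Deep Sum-Product Networks

### 3.1 Architecture and Main Result

The input is $x=(x_1,\dots,x_n)$ with rows $x_i\in\mathbb R^d$, where $n\ge2$. Permutations act on functions by $(gF)(x)=F(x_{g(1)},\dots,x_{g(n)})$. We write $\operatorname{Sym}(F)=\{g\in S_n:gF=F\}$.

A **deep $\Sigma\Pi$ network** is built on a rooted tree with leaves $1,\dots,n$, in which every internal node has at least two children. We identify a node with the set of leaves below it.

- Leaf $i$ outputs finitely many features $\phi(x_i)$, where the functions $\phi$ are arbitrary.
- An internal node forms *product units*, each multiplying one output of every child. It outputs linear combinations of these units.

The outputs of the root are the *channels* $\Phi(x)$, and the model is $f_{out}\circ\Phi$ for an MLP $f_{out}$. The *size* is the number of units and wires in $\Phi$. Layer (1) is the case of a tree with one internal node.

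The network is *$G$-invariant* if each channel is a $G$-invariant function. No symmetry is required of the tree or the weights.

An input is *collision-free* if its rows are distinct. The network is *universal on collision-free inputs* if, on every compact set of such inputs, every continuous $G$-invariant function is a uniform limit of functions $f_{out}\circ\Phi$.

An **A-group** is a finite group all of whose Sylow subgroups are abelian. Subgroups, quotients and direct products of A-groups are A-groups.

**Proposition 1 (Dichotomy).** *Let $\mathcal C$ be a class of finite groups closed under isomorphism, subgroups and finite direct products.*

*(a) Suppose that $\mathcal C$ consists of A-groups. Then every $G\le S_n$ in $\mathcal C$ has a $G$-invariant deep $\Sigma\Pi$ network of size $d\,n^{O(1)}$ that is universal on collision-free inputs. The exponent is an absolute constant.*

*(b) Otherwise, there are $\varepsilon>0$ and, for infinitely many $n$, groups $G<H\le S_n$ in $\mathcal C$ with bounded orbits, such that every $G$-invariant deep $\Sigma\Pi$ network of size below $2^{\varepsilon n}$ is $H$-invariant.*

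*(c) In case (b), there is also a sequence of pairs $G<H\le S_n$ in $\mathcal C$ with the following property. If each pair has a $G$-invariant, non-$H$-invariant polynomial of degree $O(n)$ in the row features, computed by a rational arithmetic circuit of size $n^{O(1)}$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Parts (b), (a) and (c) are proved in Sections 3.2, 3.3 and 3.4, respectively.

### 3.2 Forced Invariance to a Larger Group

For a prime $p$, let $E$ be the Heisenberg group of order $p^3$:

$$E=\langle a,b,z\mid a^p=b^p=z^p=1,\ z\text{ central},\ ba=abz\rangle .$$

For $p=2$, this is the dihedral group $D_8$.

**Lemma 1.** *If $\mathcal C$ contains a nonabelian $p$-group $K$, then it contains a group $L$ with a surjection $\pi:L\to E$ such that $B=\pi^{-1}\langle b,z\rangle$ is abelian.*

*Proof.* Choose $a_0\in K$ whose image in $K/Z(K)$ is central of order $p$. Choose $b_0$ not commuting with $a_0$. Then $b_0a_0=a_0b_0z_0$ with $z_0\ne1$ central. Since $a_0^p$ is central, $z_0^p=1$, and hence $b_0^p$ commutes with $a_0$.

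Let $L\le K^3$ be generated by $\tilde a=(a_0,a_0,1)$ and $\tilde b=(b_0,1,b_0)$. Then $\tilde b\tilde a=\tilde a\tilde b\tilde z$, where $\tilde z=(z_0,1,1)$. The subgroup $N=\langle\tilde a^p,\tilde b^p\rangle$ is central in $L$. An element of $N$ whose last two coordinates are trivial is itself trivial, so $\tilde z\notin N$. Thus $L/N\cong E$, and $B=\langle\tilde b,\tilde z,N\rangle$ is abelian. ∎

Fix a faithful transitive action of $L$ on $\ell$ points, for example the regular action. Then $L^m$ acts on $n=\ell m$ rows, divided into $m$ *sites*.

For a linear code $C\le\mathbb F_p^m$, let $H_C$ consist of all $g\in L^m$ with

$$\pi(g_i)=a^{u_i}b^{v_i}z^{k_i},\qquad u\in C,\quad v\in C^\perp,\quad k\in\mathbb F_p^m .$$

In $E$ we have $(a^ub^vz^k)(a^{u'}b^{v'}z^{k'})=a^{u+u'}b^{v+v'}z^{k+k'+vu'}$. So $H_C$ is a group. By orthogonality, $g\mapsto\sum_ik_i$ is a homomorphism from $H_C$ onto $\mathbb F_p$. Let $G_C$ be its kernel. Both groups lie in $\mathcal C$.

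The group $E^m$ acts on the functions invariant to $(\ker\pi)^m$, and these include all $G_C$-invariant functions. Let $z_i$ denote $z$ acting at site $i$. If $F$ is $G_C$-invariant, then $z_i^kF$ does not depend on $i$. If $F$ is not $H_C$-invariant, then $z_iF\ne F$. In that case, for some primitive $p$-th root of unity $\omega$,

$$F'=\sum_{k=0}^{p-1}\omega^{-k}z_i^kF\ne0 .\tag{2}$$

The function $F'$ does not depend on $i$, is $G_C$-invariant, and satisfies $z_iF'=\omega F'$ at every site.

**Proposition 2.** *Suppose that the all-ones word $\mathbf 1$ lies in $C\cap C^\perp$, and that all nonzero words of $C$ and $C^\perp$ have weight at least $2t$, for an integer $t\ge2$. Then every $G_C$-invariant deep $\Sigma\Pi$ network of size $s<p^{\,t/(\ell|L|)}$ is $H_C$-invariant. Such codes exist with $t=\lfloor m/20\rfloor$ for all large multiples $m$ of $p$.*

*Proof.* Let $F$ be a channel that is not $H_C$-invariant. For $S\subseteq[n]$, view $F$ as a matrix indexed by the values of $x_S$ and of $x_{S^c}$. Its rank $r(S)$ is the dimension of the complex span $U_S$ of the slices $F(\,\cdot\,,x_{S^c})$. Clearly $r(S)=r(S^c)$, and $r(gS)=r(S)$ for $g\in G_C$.

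We use an inequality of Cadney et al. (2014):

$$r(S\cap S')\le r(S)\,r(S').\tag{3}$$

To see it, choose $r(S)$ slices spanning $U_S$. View each as a matrix indexed by $x_{S\cap S'}$ and $x_{S\setminus S'}$. It is a submatrix of the matrix defining $r(S')$, and the columns of these slices together span $U_{S\cap S'}$. By taking complements, (3) also holds for unions.

Take a lowest node $v$ with at least $t$ leaves. Some union $S$ of its children has $t\le|S|<2t$. The channel is a sum of the product units at $v$, each multiplied by a function of the rows outside $v$. Therefore $r(S)\le s$.

Let $I$ be the set of sites meeting $S$, and let $\Omega$ be the set of their rows. Then $t/\ell\le|I|<2t\le m$. Since $\mathbf 1\in C\cap C^\perp$, we have $p\mid m$, and $G_C$ contains the diagonal copy of $L$. The diagonal translates of $S$ have union $\Omega$. By (3),

$$r(\Omega)\le s^{|L|}.$$

The weight assumption implies that both $C$ and $C^\perp$ project onto $\mathbb F_p^I$. The condition $\sum_i k_i=0$ can be met at a site outside $I$. So $G_C$ projects onto $L^I$, and $U_\Omega$ is a representation of $E^I$.

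Applying (2) at a site in $I$ shows that $U_\Omega$ contains the slices of $F'$. Hence it has an irreducible subrepresentation on which every $z_i$, $i\in I$, acts as $\omega$. This is a tensor product of $|I|$ irreducible representations of $E$ with nontrivial central character, each of dimension $p$. Thus $s^{|L|}\ge p^{t/\ell}$, a contradiction.

For existence, choose $C/\langle\mathbf 1\rangle$ uniformly among the subspaces of dimension $\lfloor m/2\rfloor-1$ in $\mathbf 1^\perp/\langle\mathbf 1\rangle$. Then $C^\perp/\langle\mathbf 1\rangle$ is uniform of the complementary dimension. A word outside $\langle\mathbf 1\rangle$ lies in either given code with probability at most $p^{2-m/2}$. There are at most $2^{0.47m}(p-1)^{m/10}\le p^{0.47m}$ words of weight at most $m/10$. A union bound finishes the proof. ∎

Lemma 1 and Proposition 2 prove Proposition 1(b).

### 3.3 Universality for Groups with Abelian Sylow Subgroups

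**Proposition 3.** *For every A-group $G\le S_n$, there is a nonzero $F\in\mathbb Z[t_1,\dots,t_n]$ with $\operatorname{Sym}(F)=G$ and degree below $n^3$ in each variable. It is computed by a deep $\Sigma\Pi$ network of size $n^{O(1)}$, with monomial features and integer weights of $n^{O(1)}$ bits. With suitable features, $2nd+1$ copies of this network are $G$-invariant and universal on collision-free inputs.*

*Proof.* We need two known theorems. The first relies on the classification of finite simple groups.

**Theorem 1** (Babai, Cameron and Pálfy, 1982). *For every $j$ there is a constant $c$ such that a primitive group of degree $k$ with no section isomorphic to $A_j$ has order at most $k^c$.*

An A-group has no section $A_6$, whose Sylow 2-subgroup is nonabelian. We fix $c$ for $j=6$.

**Theorem 2** (Burnside's transfer; Gorenstein, 1968, Theorem 7.4.4). *Let $P$ be an abelian Sylow subgroup of a finite group $K$, and put $Z=P\cap Z(N_K(P))$. Then $P=Z\times(P\cap K')$.*

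By a *$p$-character* we mean a homomorphism to $\mathbb C^\times$ of $p$-power order.

**Lemma 2.** *Let $J\le K_1\times\dots\times K_k$ be an A-group that projects onto each factor. Every $p$-character of $J$ is a product of $p$-characters of the $K_i$.*

*Proof.* Take a Sylow $p$-subgroup $P$ of $J$, and let $Z$ be as in Theorem 2. Then $Z$ maps isomorphically onto the $p$-part of $J/J'$.

The $i$-th projection maps $P$ onto a Sylow subgroup $P_i$. By the Frattini argument, it maps $N_J(P)$ onto $N_{K_i}(P_i)$. It therefore maps $Z$ into $P_i\cap Z(N_{K_i}(P_i))$, which meets $K_i'$ trivially.

So an element of $Z$ that vanishes in every $K_i/K_i'$ is trivial. Hence the $p$-part of $J/J'$ embeds in the $p$-part of $\prod_iK_i/K_i'$. Characters extend along this embedding. ∎

**The tree.** In each orbit of $G$, choose a point $o$ and a maximal chain of subgroups $G_o=G^0<\dots<G^h=G$. The sets $gG^jo$ form a tree under inclusion. If there are several orbits, add a root above them. Call the resulting tree $T$, and its subtree at $v$ call $T_v$.

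For an internal node $v$, let $q_v$ be the order of the group that its stabilizer induces on its children. At an added root, $q_v=1$. Any other internal node has $k$ children of equal size, which are permuted primitively, so $q_v\le k^c$. Consequently,

$$\prod_{v\text{ on a downward path}}q_v\le n^c.\tag{4}$$

Call $H\le\operatorname{Aut}(T_v)$ *admissible at $v$* if it is an A-group and, for each internal node $u$ of $T_v$, the stabilizer of $u$ induces on its children a group of order at most $q_u$. The group $G$ is admissible at the root, and subgroups of admissible groups are admissible.

Suppose that $H$ is admissible at $v$, with children $v_1,\dots,v_k$. Let $H_0$ be the subgroup fixing every child as a set, and let $K_i$ be the group that $H_0$ induces on $v_i$. Then $K_i$ is admissible at $v_i$, and $\prod_iK_i$ is admissible at $v$. We keep this notation below.

**Formulas.** Let $e\le n$ be a prime power, and let $\zeta$ be a primitive $e$-th root of unity. A *formula* at leaf $i$ is an expression $\zeta^jt_i^{j'}$. A formula at $v$ is a sum of products $f_1\cdots f_k$, where $f_i$ is a formula at $v_i$. Its *length* is the number of leaf expressions in it. Length is unchanged by automorphisms of $T_v$, and by multiplication by a monomial or a power of $\zeta$.

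To prevent cancellation, we use the monomial

$$\tau_D=\prod_{i=1}^k\prod_{j\in v_i}t_j^{(i-1)D}.$$

A permutation fixes $\tau_D$ exactly when it preserves every child. If $f$ has degree below $D$ in each variable, then each monomial of $\sigma(\tau_Df)$ determines $\sigma\tau_D$: round its exponents down to multiples of $D$.

**Lemma 3.** *Let $H$ be admissible at $v$, and let $\chi$ be a $p$-character of $H$, where $p\le n$. There is a nonzero formula $f$ at $v$ with $hf=\chi(h)f$ for all $h\in H$. It has length at most $n^{c+1}$ and degree below $|v|$ in each variable.*

*Proof.* Let $e$ be the largest power of $p$ not exceeding $n$. Every $p$-element of $S_n$ has order dividing $e$, so all $p$-characters below take values in $\langle\zeta\rangle$.

At a leaf, take $f=1$. Otherwise, Lemma 2 gives $\chi|_{H_0}=\prod_i\chi_i$, with $\chi_i$ a $p$-character of $K_i$. Induction gives a formula $f_i$ for each $\chi_i$. At an added root, $H=H_0$, and we take $f=f_1\cdots f_k$. Elsewhere, put $D=|v|/k$ and

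$$f=\sum_{h\in H/H_0}\chi(h)^{-1}\,h(\tau_Df_1\cdots f_k).$$

Each term depends only on its coset, so $f$ transforms by $\chi$. Different terms share no monomial, so $f\ne0$. The degree bound is immediate. The length is at most $q_v$ times the total length of the $f_i$, and (4) gives the length bound. ∎

For an internal node $u$, let $H_{(u)}$ be the subgroup of $H$ fixing every child of $u$ as a set. Its index is at most $nq_u\le n^{c+1}$.

**Lemma 4.** *Let $M$ be a chief factor of an admissible group $H$. There are a node $u$ and a surjection $\theta$ from $M$ onto a simple group such that $\theta$ is unchanged by conjugation by $H_{(u)}$.*

*Proof.* Let $N_j\trianglelefteq H$ be the subgroup fixing all nodes of depth at most $j$. By the Jordan–Hölder theorem, $M$ is $H$-isomorphic to a chief factor $X/Y$ with $N_{j+1}\le Y<X\le N_j$.

For each internal node $u$ of depth $j$, let $\rho_u$ be the action of $X$ on the children of $u$. The kernels of these maps intersect in $N_{j+1}$. Each $\rho_u$ is unchanged by conjugation by $H_{(u)}$.

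Suppose that $M$ is nonabelian, and let $\theta$ project it onto a simple factor $Q$. If every $\ker\rho_u$ had nontrivial image, each would map onto $Q$. Their iterated commutator would then map onto $Q$ as well. But that commutator lies in $N_{j+1}\le Y$. Hence $\theta$ factors through some $\rho_u$, as required.

Suppose instead that $M$ is an elementary abelian $p$-group. Let $W$ be the group of $p$-characters of $X/N_{j+1}$, written additively. It contains the character group $\widehat M$ as a simple $H$-submodule. By Lemma 2, $W$ is generated by characters that each factor through one $\rho_u$.

Let $P$ be a Sylow $p$-subgroup of $H$. A member of $W$ is determined by its restriction to $P\cap X$. Since $P$ is abelian, it acts trivially on $W$. So $H$ acts on $W$ through a group of order prime to $p$, and $W/pW$ is semisimple by Maschke's theorem.

Every $p^iW/p^{i+1}W$ is a quotient of $W/pW$. Thus $\widehat M$ is a composition factor of $W/pW$, and there is an $H$-equivariant surjection $W\to\widehat M$. One of the generators above has a nonzero image $\theta$. This $\theta$ is fixed by the corresponding $H_{(u)}$, and its image is cyclic of order $p$. ∎

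Expanding a formula in the power basis of $\mathbb Z[\zeta]$ gives integer polynomials, its *coordinates*. Call a polynomial *basic at $v$* if it is a coordinate of a formula at $v$ of length at most $n^{2c+3}+|v|$. A polynomial that is basic at a child is basic at its parent, by padding with factors equal to 1.

**Lemma 5.** *Let $H$ be admissible at $v$ and fix every child of $v$. Let $J$ be a maximal subgroup of $H$ that induces the same group as $H$ on each child. Then some basic polynomial at $v$, of degree below $|v|$ in each variable, is $J$-invariant but not $H$-invariant.*

*Proof.* Let $\bar H$ be the primitive group induced by $H$ on $H/J$. Its point stabilizer is the image $\bar J$ of $J$.

*Case 1: $\bar H$ has an abelian minimal normal subgroup $M$.* Then $\bar H=M\rtimes\bar J$. By Lemma 4, $M$ has a character $\theta$ of prime order whose stabilizer $H_\theta$ has index at most $n^{c+1}$.

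The image of $H_\theta$ is $M\rtimes\bar J_\theta$. So $\theta$ extends to a character of $H_\theta$, of the same order, that is trivial on $J_\theta$. Let $f$ be the formula that Lemma 3 gives for this character. The sum

$$\sum_{g\in J/J_\theta}gf$$

is $J$-invariant and has length at most $n^{2c+2}$. Its terms are eigenvectors for the preimage of $M$, with distinct nontrivial characters. Hence the sum is not $H$-invariant, and one of its coordinates has the required properties.

*Case 2: all minimal normal subgroups of $\bar H$ are nonabelian.* Let $R_i$ be the kernel of the action of $H$ on the leaves of $v_i$. By assumption $H=JR_i$, so each $R_i$ has nontrivial image in $\bar H$. If $\bar H$ had a unique minimal normal subgroup, all these images would contain it, and so would their iterated commutator. This is impossible because $\bigcap_iR_i=1$.

So there are two minimal normal subgroups $M_1$ and $M_2$. They are transitive and commute, so both are regular. Therefore $\bar J\cap M_1M_2$ is the graph of a $J$-equivariant isomorphism $\iota:M_1\to M_2$.

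Call surjections $\theta_i:M_i\to Q$ onto a simple group *linked* if $\theta_1=\theta_2\circ\iota$. Conjugation by $J$ preserves linked pairs. Fix one such pair. Conjugation by an element of $M_1\setminus\ker\theta_1$ changes $\theta_1$ but not $\theta_2$, and so destroys the link.

The group $H$ permutes the simple factors of $M_i$ transitively. Hence the conclusion of Lemma 4 holds for every surjection of $M_i$ onto a simple group. Choose $u_i$ so that $H_{(u_i)}$ fixes $\theta_i$, and put $U=H_{(u_1)}\cap H_{(u_2)}$. Every element of $JU$ maps our pair to a linked pair, so $JU\ne H$.

Color each leaf of $v$ by recording which child of $u_1$ contains it, if any, and which child of $u_2$ contains it, if any. Give distinct exponents below $|v|$ to the colors. The resulting monomial has stabilizer $U$ in $H$, so the sum of its $J$-orbit is not $H$-invariant. This sum has at most $n^{2c+2}$ terms, each of length $|v|$. ∎

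**Construction of $F$.** We show by induction that every $H$ admissible at $v$ is the exact symmetry group of a nonzero integer combination of basic polynomials. Symmetries are taken among all permutations of the leaves of $v$. At a leaf, use the polynomial 1.

At an internal node, take $F_i$ with $\operatorname{Sym}(F_i)=K_i$. Choose a chain

$$H_0<H_1<\dots<H_r=\prod_iK_i$$

in which each group is maximal in the next. Here $r\le\log_2n!\le n^2$. Lemma 5 gives basic polynomials $P_1,\dots,P_r$. By maximality, the stabilizer of $P_j$ in $H_j$ is $H_{j-1}$.

Consider a permutation that preserves every child. If it fixes $\sum_iF_i$, then it fixes each $F_i$, since these use disjoint variables. It therefore lies in $H_r$. If it also fixes $P_r,\dots,P_1$, it lies in $H_0$. Now set

$$f=\gamma+\gamma_0\sum_iF_i+\sum_{j=1}^r\gamma_jP_j .$$

Outside at most $n!$ proper subspaces of coefficients, $f$ is nonzero and its child-preserving symmetries are exactly $H_0$. We can thus choose integer coefficients in $[0,n!]$. With $D$ exceeding all individual degrees of $f$, put

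$$F=\sum_{h\in H/H_0}h(\tau_Df).$$

This polynomial is nonzero and $H$-invariant. If $\sigma F=F$, rounding the exponents shows that $\sigma\tau_D=h\tau_D$ and $\sigma f=hf$ for some $h\in H$. Then $h^{-1}\sigma\in H_0$. Hence $\operatorname{Sym}(F)=H$.

**Size.** A strict bound $D_v$ on the individual degrees satisfies $D_v\le k\max(|v|,D_{v_1},\dots,D_{v_k})$. This gives $D_v\le|v|^2$ within an orbit, and $D_v\le n^3$ at an added root.

The number $N_v$ of basic terms satisfies $N_v\le q_v(\sum_iN_{v_i}+n^2+1)$. By (4), it is $O(n^{c+3})$ at the root. Each coefficient is a product of at most $n$ integers from $[0,n!]$.

Refine $T$ to a binary tree, and represent every subformula and partial product by its at most $n$ coordinates. Multiplication in $\mathbb Z[\zeta]$ is bilinear, with structure constants $0,\pm1$. So each basic term is computed on this one tree with overhead $O(n^3)$. Adding the terms gives the required network.

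**Universality.** Replace $F$ by $t_1\cdots t_nF$, which has the same symmetry group. For parameters $\eta=(w,\beta)\in\mathbb R^d\times\mathbb R^{2n}$, define

$$\psi_\eta(y)=\sum_{j=0}^{2n-1}\beta_j\langle w,y\rangle^j,\qquad \Phi_\eta(x)=F(\psi_\eta(x_1),\dots,\psi_\eta(x_n)).$$

Each $\Phi_\eta$ is $G$-invariant. By interpolation, $\psi_\eta$ can take arbitrary values at any $2n$ distinct points.

Let $x$ and $x'$ be collision-free inputs in different orbits. If $x'$ is a permutation of $x$, then some $\Phi_\eta$ separates them because $\operatorname{Sym}(F)=G$. Otherwise, $x'$ has a row that is not a row of $x$. We make $\psi_\eta$ vanish on that row while keeping $\Phi_\eta(x)\ne0$.

We now use the dimension count of Dym and Gortler. For each pair $(x,x')$, the non-separating parameters form a proper algebraic set. The pairs form a semialgebraic set of dimension at most $2nd$. Hence the tuples $(\eta_1,\dots,\eta_{2nd+1})$ that fail on some pair have positive codimension. Choose a tuple outside this set, and let $\Phi$ collect its channels.

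On a compact set of collision-free inputs, every continuous $G$-invariant function factors continuously through $\Phi$. The factor extends continuously to the whole latent space, and MLPs approximate it uniformly on compact sets (Pinkus, 1999). This proves Proposition 3 and Proposition 1(a). ∎

### 3.4 Analysis of Computational Complexity for General Circuits

A lower bound for trees might be avoidable by other means. For example, antisymmetric functions have exponential rank across balanced cuts, yet a determinant is cheap to compute. We now remove the tree assumption.

Let $X$ be a matrix of variables with $n$ rows and any number of columns, representing the row features. Groups act by permuting its rows. A *circuit* is any acyclic arrangement of additions, multiplications and rational constants. Its size includes the bit lengths of the constants. Layer (1) and the network of Proposition 3 both compute polynomials of degree $n$ in $X$.

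Keep $L$ and $p$ from Section 3.2. Let $C_k$ be the code whose coordinates are the following linear forms in $u\in\mathbb F_p^{2k}$ and $h\in\mathbb F_p^{k\times2k}$:

- each $u_j$, repeated $k$ times;
- each $h_{ij}-\lambda u_j$, for $\lambda\in\mathbb F_p$;
- each $\sum_jh_{ij}$.

Its length is $m\le(2p+3)k^2$, and $n=\ell m$.

**Proposition 4.** *Suppose we are given a circuit of size $s$ for a polynomial $P(X)$ of degree at most $rn$ that is $G_{C_k}$-invariant but not $H_{C_k}$-invariant. Then, for any solvable system $Au=y$ with $A\in\mathbb F_p^{k\times k}$, a randomized algorithm finds a solution of Hamming weight $O(r^2)$ times the minimum. It runs in time polynomial in $s$, $r$ and $k$.*

*Proof.* We use randomized identity testing for circuits and the following isolation theorem.

**Theorem 3** (Klivans and Spielman, 2001). *Let $\Lambda\subseteq\{0,\dots,D\}^N$ be nonempty. A linear function with independent uniform coefficients in $\{0,\dots,\lceil DN/\delta\rceil\}$ has a unique maximizer on $\Lambda$ with probability at least $1-\delta$.*

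*Step 1: the monomials carry codewords.* Write $C=C_k$, and form $P'$ as in (2). At each site, change to variables that are eigenvectors of the abelian group $B$. These operations take place over a fixed cyclotomic field and have polynomial cost.

The *type* of a monomial is $\alpha=(\alpha_1,\dots,\alpha_m)$, where $\alpha_i\in\mathbb N^{\widehat B}$ lists its degrees in the eigenspaces at site $i$. Let $\Lambda$ be the nonempty set of types occurring in $P'$.

The group $B$ at site $i$ acts on all monomials of a given type by one character. For types in $\Lambda$, this character is trivial on $\ker\pi$ and sends $z$ to $\omega$. Define the *label* $o(\alpha_i)\in\mathbb F_p$ by requiring that $b$ act as $\omega^{o(\alpha_i)}$.

A lift of $a$ normalizes $B$, so it permutes the eigenspaces. It acts on $\alpha_i$ by a coordinate permutation $\xi$ with $\xi^p=1$. The relation $ba=abz$ gives $o(\xi\alpha_i)=o(\alpha_i)+1$.

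Write $\xi^c\alpha=(\xi^{c_i}\alpha_i)_i$. The polynomial $P'$ is fixed by $(b^{v_i})_i$ for $v\in C^\perp$, and by $(a^{c_i})_i$ for $c\in C$. These two facts give, respectively,

$$o(\alpha)\in C\quad\text{and}\quad\xi^c\alpha\in\Lambda\qquad(\alpha\in\Lambda,\ c\in C).\tag{5}$$

*Step 2: linear optimization over types.* Take a linear function on types with nonnegative, polynomially bounded integer coefficients. Multiply each variable by a new variable $T$, raised to the coefficient of its eigenspace. The degree in $T$ is the maximum of the function on $\Lambda$. We find it by interpolating in $T$ and testing the coefficients for being zero.

We can also find a maximizer. Scale the function and add a random tie-breaker from Theorem 3, so that the maximizer is unique. Then scale by $rn+1$ and increase one coefficient by 1. The change in the maximum is the corresponding coordinate of the maximizer. We take $\delta$ inverse-polynomial, so that all calls succeed with high probability.

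Apply Theorem 3 once to the vectors of site degrees $(\|\alpha_i\|_1)_i$, and restrict $\Lambda$ to the types with the isolated vector $(R_i)_i$. Property (5) is preserved. Optimization remains possible by adding a large multiple of the isolating function.

*Step 3: encoding the system.* Put $R=\ell(2p+3)\lceil r\rceil$. Then $\sum_iR_i\le rn\le Rk^2$. So at least $k$ of the $2k$ variables $u_j$ have a copy whose site degree is at most $R$. Use $k$ such variables as the unknowns, and pad $A$ with zero columns for the others.

Define a target word $t\in\mathbb F_p^m$ and integer weights $\nu_i$ as follows.

| Coordinate | Target | Weight |
|---|---|---|
| the chosen copy of each unknown $u_j$ | $0$ | $1$ |
| $h_{ij}-A_{ij}u_j$ | $0$ | $2R^2k+1$ |
| $\sum_jh_{ij}$ | $y_i$ | $2R^2k+1$ |
| all others | $0$ | $0$ |

Let $\operatorname{cost}(c)=\sum_{i:\,c_i\ne t_i}\nu_i$, and let $\mu\le k$ be the minimum weight of a solution. An optimal solution gives a codeword $c^*$ of cost $\mu$. Among the sites of positive weight, $c^*$ differs from $t$ only at sites of degree at most $R$.

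Conversely, a codeword of cost at most $2R^2\mu$ meets all the heavily weighted targets. It therefore gives a solution of weight at most $2R^2\mu$. It remains to find such a codeword.

*Step 4: ascent.* Put $\langle\alpha,\beta\rangle=\sum_i\nu_i\,\alpha_i\cdot\beta_i$, with seminorm $\|\cdot\|$. Every map $\xi^c$, for $c\in\mathbb F_p^m$, preserves it. Start from any $\beta\in\Lambda$ and repeat the following.

1. Set $w=\xi^{\,t-o(\beta)}\beta$, whose labels are $t$.
2. Find $\alpha\in\Lambda$ maximizing $\langle w,\alpha\rangle$.
3. If $\|\alpha\|>\|\beta\|$, replace $\beta$ by $\alpha$. Otherwise, output $o(\alpha)$ and stop.

The integer $\|\beta\|^2$ increases and is polynomially bounded, so there are polynomially many rounds.

In the last round, let $\gamma=\xi^{\,c^*-o(\beta)}\beta$. By (5), $\gamma\in\Lambda$. Hence $\langle w,\alpha\rangle\ge\langle w,\gamma\rangle$. Also $\|\alpha\|\le\|\beta\|=\|\gamma\|$. It follows that

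$$\operatorname{cost}(o(\alpha))\le\|w-\alpha\|^2\le\|w-\gamma\|^2\le2R^2\mu .$$

The first inequality holds because different labels require different integer vectors. For the last, $w_i=\gamma_i$ wherever $c_i^*=t_i$. At the other sites of positive weight, both vectors are nonnegative with coordinate sum at most $R$. By (5), $o(\alpha)$ is a codeword, as required. ∎

To apply Proposition 4, we use a standard hardness result.

**Theorem 4** (Bellare et al., 1993; see Arora et al., 1997). *For every constant $\gamma>1$, it is NP-hard to distinguish set systems with an exact cover by $K$ sets from those in which every cover needs more than $\gamma K$ sets.*

Let $A$ be the incidence matrix and $y=\mathbf 1$, and then pad the system with zeros to make it square. Over any field, an exact cover gives a solution, and the support of any solution is a cover. For bounded $r$, polynomial-size circuits for all $k$ would thus give $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. This proves Proposition 1(c).

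The product construction of Arora et al. extends the range of degrees. Given two systems with nonzero right-hand sides, consider the matrices $U$ whose rows satisfy $A_2U_i=u_iy_2$ for some solution $u$ of $A_1u=y_1$. They form an affine space whose minimum weight is the product of the two minima. Taking polylogarithmically many factors gives, for any fixed $\delta>0$, a quasi-polynomial reduction with gap $2^{(\log k)^{1-\delta}}$.

Therefore, unless NP has quasi-polynomial-size Boolean circuits, Proposition 4 also excludes quasi-polynomial-size circuits of degree up to $n\,2^{(\log n)^{1-\varepsilon}}$, for every fixed $\varepsilon>0$.

## 4. Examples

**Triangles and other tractable pieces.** Abelian groups, $S_3$, $A_4$, $A_5$, and the dihedral groups of order $2k$ with $4\nmid k$ are A-groups. Proposition 3 covers every subgroup of every direct product of these groups, in every permutation action. The pieces may be coupled arbitrarily.

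**Quadrangles.** Let $L=E=D_8$ act on the four vertices of a quadrangle, with $a=(12)(34)$, $b=(24)$ and $z=(13)(24)$. For scalar vertex values, put $\delta_{i,0}=x_{i,1}-x_{i,3}$ and $\delta_{i,1}=x_{i,2}-x_{i,4}$. For a binary code $C$ as in Proposition 2, consider the target

$$f_C(x)=\sum_{u\in C}\prod_{i=1}^m\delta_{i,u_i}.$$

It is $G_C$-invariant, and it changes sign under a half-turn of one quadrangle. For independent standard Gaussian inputs, it is therefore orthogonal to every square-integrable $H_C$-invariant function.

Consequently, no $G_C$-invariant deep $\Sigma\Pi$ network of size $2^{o(n)}$, followed by any output function, has smaller mean squared error than the zero predictor. Since $|G_C|=2^{2m-1}$, layer (1) has size $2^{O(n)}$. For these groups, its cost is optimal up to the constant in the exponent.

## 5. Discussion and Conclusion

For classes closed under subgroups and direct products, abelian Sylow subgroups determine whether the sum over $G$ can be replaced by a small sum-product network. The source of the difference is Lemma 2. In an A-group, a character of a coupled system splits into characters of its parts. In the Heisenberg examples, the character that distinguishes $G_C$ from $H_C$ is nontrivial on the commutator subgroup of every site, so it cannot split.

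The obstruction is specific to sums and products. On collision-free inputs, one can sort the rows and reduce the sorting permutation modulo $G$ in polynomial time, as in fundamental domain methods (Aslan et al., 2022). Comparisons thus achieve cheaply what the algebraic models above cannot.

The results have three limits. The dichotomy concerns classes, and an individual group with a nonabelian Sylow subgroup, such as $S_n$, may still be easy. The upper bound does not cover inputs with repeated rows. Finally, the lower bound for general circuits is conditional and requires nearly linear degree. Whether it extends to all polynomial degrees remains open.

## A. Mathematical Definitions

For a group $K$, we write $Z(K)$ for its center, $K'$ for its commutator subgroup, and $N_K(P)$ for the normalizer of $P$. A **section** of $K$ is a quotient of a subgroup.

A **chief factor** of $K$ is a minimal normal subgroup of a quotient of $K$, with $K$ acting by conjugation. It is either elementary abelian or a direct product of nonabelian simple groups that $K$ permutes transitively.

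A transitive permutation group is **primitive** if its point stabilizers are maximal subgroups, and **regular** if they are trivial. Every nontrivial normal subgroup of a primitive group is transitive.

A **linear code** is a subspace $C\le\mathbb F_p^m$. Its dual $C^\perp$ is taken with respect to the standard dot product. The **weight** of a word is its number of nonzero coordinates.
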